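# Basis Pursuit Beyond the Noise Budget: Sharp Guarantees on Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability theorem of Szeghy et al. (2022) for Group Basis Pursuit requires the regularization weight $\gamma$ to exceed the local amplitude $\varepsilon$ of the attack. We determine how far this requirement can be relaxed. For convolutional dictionaries of coherence $\mu$ in spatial dimension $p\le3$, it can be removed: every attack causes an $\ell_\infty$ error bounded independently of the signal size. With $\rho=\sqrt\mu\,\varepsilon/\gamma$ and $\gamma\le\varepsilon/2$, the worst error of Basis Pursuit has order $\varepsilon+\gamma\rho^3$ for sequences and $\varepsilon+\gamma\rho^6$ for images. For volumes, the second term becomes $\gamma\exp(\Theta(\rho^{2/3}))$. For $p\ge4$, no uniform bound exists once $\rho$ exceeds a constant. Consequently, the smallest weight giving error $O(\varepsilon)$ has order $\mu^{3/4}\varepsilon$ for sequences and $\mu^{3/5}\varepsilon$ for images. The upper bounds cover groups, unequal weights, elastic norms and positive coding.

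## 1 Introduction

Sparse coding layers are among the few network components whose response to an adversarial input can be bounded rigorously. Building on Tropp (2006), Papyan et al. (2017) proved that Basis Pursuit (BP) is stable when the code is sparse in every stripe and the noise is small in every window. Their bound does not depend on the size of the signal. Romano et al. (2020) applied it to adversarial classification. Szeghy et al. (2022) improved its constants and formulated it for Group Basis Pursuit (GBP), in which each group has its own norm and weight.

These local theorems all assume that the weight exceeds the noise amplitude. The defender must therefore know the strength of the attack, and must accept a shrinkage bias of that size on clean inputs. If the attack exceeds this budget, the theorems say nothing.

More is known when noise is measured by its *total* energy. Source condition arguments give an error bound for every weight (Burger and Osher, 2004; Grasmair et al., 2011). Under restricted isometry, Foucart et al. (2023) control the error and the sparsity of the solution for weights down to order $\|E\|_2/\sqrt s$, where $E$ is the noise and $s$ is the total sparsity. The certificates of Sulam et al. (2020) also use the total energy. At a fixed local amplitude, however, the total energy grows with the signal. To our knowledge, it was not known whether a local bound holds for every weight.

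We show that the answer depends on the spatial dimension. This paper contributes:

- uniqueness and stability, for arbitrary dictionaries, when the weight is only of order $\sqrt\mu$ times the noise in a stripe;
- a stability theorem with no condition on the noise, for local dictionaries of dimension at most three;
- matching convolutional examples, including unbounded errors in dimension four and higher;
- the same guarantees for positive coding, for which Szeghy et al. asked for a full stability theorem.

We also correct their statement for pure $\ell_2$ groups, where a factor depending on the group size is needed.

Section 2 states the results, and Section 3 gives examples. Sections 4 and 5 discuss their scope and conclude. All proofs are in Appendix A.

## 2 Theory

We first fix the model and then state the guarantees.

### 2.1 Background and Notation

The dictionary $D\in\mathbb R^{N\times M}$ has unit columns $d_i$, called atoms. The number $\mu\in(0,1]$ is an upper bound on $|\langle d_i,d_j\rangle|$ for $i\ne j$. We observe $Y=D\Gamma+E$.

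Fix a partition of $\{1,\dots,M\}$ into groups $\mathcal G_j$, weights $\gamma_j>0$ and parameters $\beta_j\in[0,1]$. GBP is the problem

$$
\min_x\ \tfrac12\|Y-Dx\|_2^2+f(x),\qquad
f(x)=\sum_j\gamma_j\big(\beta_j\|x_{\mathcal G_j}\|_1+(1-\beta_j)\|x_{\mathcal G_j}\|_2\big).
\tag{GBP}
$$

BP is the case $f=\gamma\|\cdot\|_1$. In *positive coding* we assume $\Gamma\ge0$ and set $f=+\infty$ outside the nonnegative orthant. **All results hold with and without positive coding.** We write $\hat\Gamma$ for a minimizer.

A *block* is either a whole group with $\beta_j=0$, or a single index of a group with $\beta_j>0$. Let $S$ be the union of the blocks that meet $\operatorname{supp}\Gamma$. This is the support of the vector $\chi_{\Gamma,\mathcal G}$ of Szeghy et al.

Put $\lambda_j=\beta_j$ if $\beta_j>0$, and $\lambda_j=|\mathcal G_j|^{-1/2}$ if $\beta_j=0$. Fix

$$
0<a\le\min_j\lambda_j\gamma_j,\qquad b=\max_j\gamma_j,\qquad \theta=a/b .
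$$

For BP we take $a=b=\gamma$.

The *stripe* of atom $i$ is $\Lambda_i=\{j:\langle d_i,d_j\rangle\ne0\}$. Our sparsity assumption is that, for some $0<c<1$,

$$
k:=\max_i|S\cap\Lambda_i|\le c\,\frac{\theta}{1+\theta}\Big(1+\frac1\mu\Big).
\tag{a}
$$

Let $\bar\Lambda_i$ be the union of the blocks meeting $\Lambda_i$. The *local amplitude* and the *stripe amplitude* of $E$ are

$$
\|E\|_L=\max_i\|E_{\operatorname{supp}d_i}\|_2,\qquad
\|E\|_{st}=\max_i\big\|E_{\bigcup_{j\in\bar\Lambda_i}\operatorname{supp}d_j}\big\|_2 .
$$

**Definition 1.** Let $p\ge0$ and $K\ge1$. The problem is *$(p,K)$-local* if there are a finite connected graph $V$, a partition of the signal coordinates into cells $(\Omega_u)_{u\in V}$, and a partition of the atoms into sets $(I_u)_{u\in V}$, such that:

1. closed graph balls satisfy $|B(u,t)|\le Kt^p$ for all $t\ge1$;
2. each atom in $I_u$ is supported in $\bigcup_{v\in B(u,1)}\Omega_v$;
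3. each group with $\beta_j<1$ lies in one $I_u$.

The sizes of $\Omega_u$ and $I_u$ are unrestricted.

A *$p$-dimensional convolutional dictionary* consists of all translates of finitely many filters on a discrete $p$-dimensional torus with any number of channels. The filters are supported in a cubic window of some side $n$. In this setting, we require each group with $\beta_j<1$ to consist of atoms at one position. Let $\|E\|_W$ be the largest $\ell_2$ norm of $E$ in a window. Then

$$
\|E\|_L\le\|E\|_W,\qquad \|E\|_{st}\le3^{p/2}\|E\|_W .
\tag{1}
$$

The first inequality is an equality if some filter has no zero entry in its window.

Such a problem is $(p,5^p)$-local. Cut each axis into intervals of length $n$, the last possibly shorter, and use their products as cells. Assign each atom to the cell containing the lowest corner of its window. Join cells whose indices differ cyclically by at most two in every direction. Each cell lies in a window, so $\|E_{\Omega_u}\|_2\le\|E\|_W$.

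### 2.2 Theoretical Results

The starting point is the main theorem of Szeghy et al. (2022, Theorem 3). We state it with the factor $|\mathcal G_j|^{-1/2}$ for $\ell_2$ groups, where they use $1$, and with positive coding included. Section 3.1 shows why the factor is needed.

**Proposition 2.** *Assume* (a) *and*

$$
\|E\|_L\le(1-c)a.
\tag{b}
$$

*Then $\hat\Gamma$ is unique, $\operatorname{supp}\hat\Gamma\subseteq S$, and $\|\hat\Gamma-\Gamma\|_\infty\le(a+b)/(1+\mu)$.*

Exact support containment cannot survive attacks larger than the weight, even for $D=I$. The other conclusions can.

**Theorem 3.** *Let $D$ be arbitrary. Assume* (a) *and*

$$
4\sqrt\mu\,\|E\|_{st}\le(1-c)a.
\tag{b$'$}
$$

*Put $\Delta=(a+b+\|E\|_L)/(1+\mu)$. Then*

1. *every stripe contains at most $\frac{16\|E\|_{st}^2}{3(1-c)^2a^2}\le\frac1{3\mu}$ indices of $\operatorname{supp}\hat\Gamma\setminus S$;*
2. *the minimizer $\hat\Gamma$ is unique;*
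3. $\|\hat\Gamma-\Gamma\|_\infty\le\Delta$;
4. $\{i:|\Gamma_i|>\Delta\}\subseteq\operatorname{supp}\hat\Gamma$.

Our main theorem assumes no relation between the noise and the weights.

**Theorem 4.** *Let the problem be $(p,K)$-local with $p\le3$, and assume* (a). *Let $E$ be arbitrary, let $\varepsilon\ge\max_u\|E_{\Omega_u}\|_2$, and put $\rho=\sqrt\mu\,\varepsilon/a$. Every minimizer satisfies*

$$
\|\hat\Gamma-\Gamma\|_\infty\le b+\|E\|_L+Ca\cdot
\begin{cases}
(1+\rho)^{6/(3-p)},&p<3,\\[2pt]
\exp(C\rho^{2/3}),&p=3,
\end{cases}
$$

*where $C$ depends only on $p$, $K$ and $c$. In particular, $\operatorname{supp}\hat\Gamma$ contains every index at which $|\Gamma_i|$ exceeds this bound.*

The exponents and the restriction $p\le3$ are optimal, already for convolutional BP.

**Theorem 5.** *For each integer $p\ge1$ there are $\rho_0,c_0>0$ with the following property. Let $\mu\in(0,1)$ and $\gamma,\varepsilon>0$ satisfy $\rho=\sqrt\mu\,\varepsilon/\gamma\ge\rho_0$. There are a $p$-dimensional convolutional dictionary of coherence at most $\mu$ and an $E$ with $\|E\|_W\le\varepsilon$ such that, for $\Gamma=0$, BP has a unique minimizer and*

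$$
\|\hat\Gamma\|_\infty\ge
\begin{cases}
c_0\gamma\rho^{6/(3-p)},&p=1,2,\\[2pt]
c_0\gamma\exp(c_0\rho^{2/3}),&p=3.
\end{cases}
$$

*For $p\ge4$, with $\mu,\gamma,\varepsilon$ fixed, they can be chosen so that $\|\hat\Gamma\|_\infty$ exceeds any prescribed number.*

Together, these theorems identify the correct replacement for (b). Define $\omega_p(\mu)$ by the following table.

| $p$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| $\omega_p(\mu)$ | $\mu^{3/4}$ | $\mu^{3/5}$ | $\mu^{1/2}/\log^{3/2}(e/\mu)$ | $\mu^{1/2}$ |

**Corollary 6.** *Consider $p$-dimensional convolutional problems satisfying* (a) *and $\|E\|_W\le\varepsilon$.*

1. *There is $C=C(p,c)$ such that $a\ge C\omega_p(\mu)\varepsilon$ implies $\|\hat\Gamma-\Gamma\|_\infty\le2\varepsilon+Cb$.*
2. *For every $R>0$ there is $\alpha_0=\alpha_0(p,R)>0$ such that, whenever $\mu\in(0,1)$ and $0<\gamma\le\alpha_0\omega_p(\mu)\varepsilon$, some BP instance has error at least $R\varepsilon$.*

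These bounds also certify a linear classifier with weight vectors $w_i$. By Hölder's inequality, its decision is unchanged if its margin at $\Gamma$ exceeds $\max_{i\ne j}\|w_i-w_j\|_1$ times the error bound.

## 3 Examples

### 3.1 The Group Size Factor

Let $d_1,\dots,d_9$ be the standard basis of $\mathbb R^9$, and let $d_0=\frac13(1,\dots,1)^\top$, so that $\mu=1/3$. Use the $\ell_2$ norm on the group $\{1,\dots,9\}$ and the $\ell_1$ norm on $\{0\}$, both with weight $\gamma$. Let $\Gamma$ have the single nonzero entry $\Gamma_0=t>\gamma/2$, and let $E=\frac\gamma2d_0$.

The hypotheses in Szeghy et al. (2022) hold with $\theta=1$ and $c=1/2$. However, there are two minimizers with disjoint supports. One has the entry $t-\gamma/2$ at index $0$. The other has the entry $(t-\gamma/2)/3$ at each of the indices $1,\dots,9$. Both leave the residual $\gamma d_0$, which satisfies the optimality conditions. Thus uniqueness and support containment fail, and for large $t$ so does the error bound.

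Their proof tests optimality one coordinate at a time, which does not suffice for an inactive $\ell_2$ group. With our $a=\gamma/3$, this example lies exactly on the excluded boundary $c=1$ of (a).

### 3.2 Convolutional Basis Pursuit

Take $c=2/3$ and $\|E\|_W\le\varepsilon$.

| Result | Weight $\gamma$ | Error bound |
|---|---|---|
| Papyan et al. (2017) | $4\varepsilon$ | $7.5\varepsilon$ |
| Szeghy et al. (2022) | $3\varepsilon$ | $6\varepsilon/(1+\mu)$ |
| Theorem 3 | $12\cdot3^{p/2}\sqrt\mu\,\varepsilon$ | $(1+24\cdot3^{p/2}\sqrt\mu)\,\varepsilon$ |
| Theorem 4, $p=1$ | any | $O(\gamma+\varepsilon+\mu^{3/2}\varepsilon^3/\gamma^2)$ |
| Theorem 4, $p=2$ | any | $O(\gamma+\varepsilon+\mu^3\varepsilon^6/\gamma^5)$ |

The constant in the third row tends to $1$ as $\mu\to0$. No estimator does better, because

$$
\varepsilon d_1=0+\varepsilon d_1=2\varepsilon d_1-\varepsilon d_1
$$

arises from two admissible codes at distance $2\varepsilon$.

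For $\gamma\le\varepsilon/2$, the last two rows are sharp up to constants. Theorem 5 supplies the last term when $\rho\ge\rho_0$, and that term is $O(\gamma)$ otherwise. The identity dictionary gives error $\varepsilon-\gamma$.

## 4 Discussion

Theorem 3 combines a fixed point argument with a count of strongly correlated atoms. A global version of this count appears in Foucart et al. (2023).

In Theorem 4 the active atoms may be linearly dependent, so we cannot invert their Gram matrix. We localize the Bregman distance estimate of Burger and Osher (2004) and Grasmair et al. (2011). With a single cell, the argument reduces to theirs and gives the familiar quadratic dependence on the noise. The localization uses an exponential weight in the style of Agmon (1982), but the underlying metric depends on the unknown solution. The main new step is Lemma 8, which bounds the total mass of such a weight.

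The critical dimension has an informal explanation. Atoms can pass the effect of noise from cell to cell, and carrying a flux $F$ costs about $F^{2/3}$ per cell. In branched transport with cost $F^\alpha$, the critical exponent for serving a $p$-dimensional region from one point is $\alpha=1-1/p$ (Xia, 2003; Maddalena et al., 2003; Bernot et al., 2009). For $\alpha=2/3$ this gives $p=3$. We borrow the dyadic tree in the proof of Theorem 5 from that literature, but use none of its theorems.

The results have three limitations.

- The improvements over (b) in Theorem 3 and Corollary 6 take effect for small $\mu$. We have not optimized the constants, including the one in the exponent for $p=3$.
- The examples of Theorem 5 use more channels as they grow. They rule out better bounds in terms of $\mu,\gamma,\varepsilon$ and $p$, but do not describe a fixed filter bank.
- Condition (a) uses only the mutual coherence. Block coherence conditions (Eldar et al., 2010) can allow more nonzero entries for structured groups.

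## 5 Conclusions

For sequences, images and volumes, GBP obeys a local stability bound for every attack and every choice of weights satisfying the sparsity condition. Dimension three is the last in which this holds. In every dimension, we found the order of the smallest weight that keeps the error of BP proportional to the attack.

## Appendix A. Proofs of the Theorems

Section A.1 collects elementary facts, and A.2 proves Proposition 2 and Theorem 3. Section A.3 proves an inequality on graphs, which A.4 uses to prove Theorem 4. Sections A.5 and A.6 prove Theorem 5 and Corollary 6.

### A.1 Notation and basic facts

Put

$$
G=D^\top D,\qquad A=(1+\mu)I-G,\qquad \nu=D^\top E,\qquad \kappa=\frac{k\mu}{1+\mu}.
$$

Every entry of $A$, including the diagonal, has modulus at most $\mu$. Hence

$$
|(Ah)_i|\le\mu\|h_{\Lambda_i}\|_1,\qquad\text{and also}\qquad |\nu_i|\le\|E\|_L .
$$

Condition (a) says that $\kappa(a+b)\le ca$. Since $a\le b$, it implies $\kappa\le1/2$ and $k\mu\le1$.

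Minimizers of (GBP) exist by coercivity. A vector $x$ is a minimizer exactly when $D^\top(Y-Dx)\in\partial f(x)$. By strict convexity of the squared norm, all minimizers share the same $Dx$ and the same $f(x)$.

Let $\Pi(v)=\operatorname{argmin}_x\frac12\|x-v\|_2^2+f(x)$. The letter $g$ always denotes a block. Restrictions of vectors are padded with zeros when needed.

**Lemma 7.**

1. *If $f(x)<\infty$, then $|\Pi(x+\xi)_i-x_i|\le b+|\xi_i|$.*
2. $\|\Pi(v)_g\|_2\le\big(\|v_g\|_2-a\sqrt{|g|}\big)_+$.
3. *If $T$ is a union of blocks, then $f(y)\ge f(y_{T^c})+a\sum_{g\subseteq T}\sqrt{|g|}\,\|y_g\|_2$. Consequently, for $z\in\partial f(x)$,*

$$
f(y)-f(x)-\langle z,y-x\rangle\ge\sum_{g\subseteq T}\big(a\sqrt{|g|}-\|z_g\|_2\big)\|y_g\|_2 .
\tag{2}
$$

*Proof.* Without the positivity constraint, $\Pi$ acts on $\mathcal G_j$ by coordinatewise soft thresholding at $\gamma_j\beta_j$, followed by the map

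$$
v\mapsto\big(1-\gamma_j(1-\beta_j)/\|v\|_2\big)_+v
$$

(Jenatton et al., 2011). The two steps together move a coordinate by at most $\gamma_j$, and neither increases its modulus. With the definition of $a$, this gives 1 and 2.

With the constraint, one applies the same map to $v_+$. Indeed, for $x\ge0$,

$$
\|x-v\|_2^2=\|x-v_+\|_2^2+2\langle x,v_+-v\rangle+\text{const}.
$$

The middle term is nonnegative and vanishes at the unconstrained proximal point of $v_+$, which is itself nonnegative. Both claims persist, since $|(x_i+\xi_i)_+-x_i|\le|\xi_i|$ for $x_i\ge0$.

For 3, setting a block $g$ to zero lowers $f$ by at least $a\sqrt{|g|}\,\|y_g\|_2$. Then use $f(y_{T^c})\ge f(x)+\langle z,y_{T^c}-x\rangle$ and Cauchy–Schwarz. ∎

For $x=\Gamma+h$ we have

$$
D^\top(Y-Dx)=\nu+Ah-(1+\mu)h .
\tag{3}
$$

Since $\partial f(x)=\partial f((1+\mu)x)$, the vector $\Gamma+h$ is a minimizer if and only if $h$ is a fixed point of the continuous map

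$$
\Phi(h)=\frac{\Pi\big((1+\mu)\Gamma+\nu+Ah\big)}{1+\mu}-\Gamma .
$$

Lemma 7 gives, for every index $i$ and every block $g\subseteq S^c$,

$$
(1+\mu)|\Phi(h)_i|\le b+|\nu_i|+|(Ah)_i|,
\tag{4}
$$

$$
(1+\mu)\|\Phi(h)_g\|_2\le\big(\|(\nu+Ah)_g\|_2-a\sqrt{|g|}\big)_+ .
\tag{5}
$$

### A.2 Stability for arbitrary dictionaries

**Proof of Proposition 2.** Consider the vectors $h$ supported in $S$ with $\|h\|_\infty\le(a+b)/(1+\mu)$. They satisfy

$$
\|Ah\|_\infty\le\kappa(a+b)\le ca,
$$

so $|\nu_i|+|(Ah)_i|\le a$ by (b). By (4) and (5), $\Phi$ maps this compact convex set into itself. Brouwer's theorem gives a minimizer $x$ with the stated support and error.

Let $y$ be any minimizer, and put $q=y-x$. Then $Dq=0$, so $(1+\mu)q=Aq$. Each index belongs to at most $k$ stripes $\Lambda_i$ with $i\in S$. Summing over $i\in S$ therefore gives $\|q_S\|_1\le\kappa\|q\|_1$. By Lemma 7(3),

$$
f(y)\ge f(x)-b\|q_S\|_1+a\|q_{S^c}\|_1\ge f(x)+(1-c)a\|q\|_1 .
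$$

Since $f(y)=f(x)$, we have $q=0$. ∎

We record the case $E=0$. The clean minimizer $x^0$ and its subgradient $z^0=D^\top D(\Gamma-x^0)$ satisfy, by the proof above and (3),

$$
\operatorname{supp}x^0\subseteq S,\qquad
\|A(x^0-\Gamma)\|_\infty\le ca,\qquad
\|z^0_{S^c}\|_\infty\le ca .
\tag{6}
$$

**Proof of Theorem 3.** Put $\delta=(1-c)a$ and $t=a-\delta/2$. Condition (b′) reads $\sqrt\mu\|E\|_{st}\le\delta/4$. For $F\subseteq\bar\Lambda_i$, Gershgorin's theorem gives

$$
\|\nu_F\|_2^2\le(1+\mu|F|)\,\|E\|_{st}^2 .
\tag{7}
$$

Let $U$ be the union of the blocks $g\subseteq S^c$ with $\|\nu_g\|_2\ge\frac\delta2\sqrt{|g|}$. Fix $i$, and put $F=U\cap\bar\Lambda_i$ and $n=|F|$. The set $F$ is a union of blocks, so (7) gives $n\delta^2/4\le(1+\mu n)\|E\|_{st}^2$. Thus $4\mu n\le1+\mu n$, and

$$
\mu n\le\frac13,\qquad
n\le\frac{16\|E\|_{st}^2}{3\delta^2},\qquad
\mu\sqrt n\,\|\nu_F\|_2\le\frac\delta6 .
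\tag{8}
$$

Applying (7) to $S\cap\Lambda_i$, with $k\mu\le(1+\mu)/2\le1$, gives

$$
\frac{\mu}{1+\mu}\|\nu_{S\cap\Lambda_i}\|_1\le\frac\delta4 .
$$

Let $\mathcal K=\{h:\mu\|h_{\Lambda_i}\|_1\le t\text{ for all }i\}$. This set is convex, and it is compact because $i\in\Lambda_i$. For $h\in\mathcal K$ we have $\|Ah\|_\infty\le t$. By (5), $\Phi(h)$ vanishes outside $S\cup U$, and $\|\Phi(h)_g\|_1\le\sqrt{|g|}\,\|\nu_g\|_2$ for $g\subseteq U$. Using (4) on $S$ and Cauchy–Schwarz on $U$, we obtain

$$
\mu\|\Phi(h)_{\Lambda_i}\|_1\le\kappa(b+t)+\frac\delta4+\frac\delta6\le a-\frac{7\delta}{12}<t .
$$

So $\Phi$ has a fixed point $h\in\mathcal K$. The minimizer $x=\Gamma+h$ satisfies claim 1 by (8), and claims 3 and 4 by (4).

For uniqueness, let $z=D^\top(Y-Dx)$ and $T=(S\cup U)^c$. By (3), $\|z_g\|_2<a\sqrt{|g|}$ for every $g\subseteq T$. If $y$ is a minimizer, the left side of (2) is zero, so $y_T=0$. The principal submatrix of $A$ on $S\cup U$ has absolute row sums at most $k\mu+1/3<1+\mu$. Hence $D_{S\cup U}$ is injective, and $Dy=Dx$ implies $y=x$. ∎

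### A.3 An inequality for shortest path weights

Let $V$ be a finite connected graph with $|B(u,t)|\le Kt^p$ for $t\ge1$, where $0\le p\le3$. Fix $o\in V$ and positive numbers $(\tau_u)_{u\in V}$. The cost of a path starting at $o$ is the sum of $\tau$ over its vertices after the first. Let $\ell(u)$ be the least cost of a path from $o$ to $u$, and put

$$
\eta_u=e^{-\ell(u)},\qquad Z=\sum_u\eta_u .
$$

**Lemma 8.** *For every integer $J\ge1$, with $Q_J=\max\{J^3,2^{(3-p)J}\}$,*

$$
Z\le17K\,2^{pJ}+\frac{2^{14}K}{Q_J}\sum_u\frac{\eta_u}{\tau_u^2}.
$$

*Proof.* For each $u$, fix an optimal path and list it backwards as $u=u_0,u_1,\dots,u_n=o$. Its vertices are distinct, and $\eta_{u_{t+1}}=e^{\tau_{u_t}}\eta_{u_t}$. For $2^j\le n$, put $y_j=y_j(u)=\eta_{u_{2^j}}$. Then $\eta_u\le y_0\le y_1\le\dots\le1$.

Put $m_j=\max\{J-j,1\}$. Call a vertex $v$ *$j$-fast* if $\tau_v\le6/(m_j2^j)$. If $2^{j+1}\le n$, *segment $j$* of the path consists of the $2^j$ vertices $u_t$ with $2^j\le t<2^{j+1}$. The segment is *fast* if at least half of them are $j$-fast, and *slow* otherwise. A slow segment satisfies

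$$
y_{j+1}\ge e^{3/m_j}y_j .
\tag{9}
$$

Define the charge of $u$ by

$$
\mathcal C(u)=\sum_{j:\ \text{segment }j\text{ is fast}}m_j^2\,2^{(3-p)j}\,y_j .
$$

*Step 1: the total charge.* If segment $j$ is fast, then

$$
y_j\le2^{1-j}\sum_{\substack{v\in B(u,2^{j+1})\\ v\text{ is }j\text{-fast}}}\eta_v .
$$

Each $v$ lies in at most $K2^{p(j+1)}$ of the balls $B(u,2^{j+1})$. Therefore

$$
\sum_u\mathcal C(u)\le2^{p+1}K\sum_v\eta_v\sum_{j:\ m_j2^j\le6/\tau_v}(m_j2^j)^2 .
$$

For $i\le j$ we have $m_i\le(1+j-i)m_j$, and $\sum_{l\ge0}(1+l)^24^{-l}<3$. So a nonempty inner sum is at most three times its term of largest index, hence at most $108/\tau_v^2$. This gives

$$
\sum_u\mathcal C(u)\le1728K\sum_v\eta_v\tau_v^{-2}.
\tag{10}
$$

*Step 2: scales above $J$.* Call $u$ *far* if $n\ge2^J$. The other vertices lie in $B(o,2^J)$ and contribute at most $K2^{pJ}$ to $Z$.

Let $u$ be far. If some segment $j\ge J$ is fast, then $y_J\le2^{-(3-p)J}\mathcal C(u)$. Otherwise, put $l=\lfloor\log_2n\rfloor\ge J$. By (9) and $e^3>16$, we have $y_J\le16^{J-l}$. At most $K2^{p(l+1)}$ vertices have a given value of $l$. Summing over $l\ge J$ and using $p\le3$ gives

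$$
\sum_{u\text{ far}}y_J(u)\le16K2^{pJ}+2^{-(3-p)J}\sum_u\mathcal C(u).
\tag{11}
$$

*Step 3: scales below $J$.* Let $u$ be far, let $0\le j<J$, and write $m=J-j$. If segment $j$ is slow, (9) gives $(m+1)^3y_j\le m^3y_{j+1}$. If it is fast, we use

$$
(m+1)^3y_j\le m^3y_{j+1}+7m^2y_j .
$$

These inequalities telescope to

$$
(J+1)^3\eta_u\le y_J+7\,\mathcal C(u).
\tag{12}
$$

Combine (11) once with $\eta_u\le y_J$ and once with (12). The better of the two bounds gives

$$
Z\le17K2^{pJ}+\frac8{Q_J}\sum_u\mathcal C(u).
$$

Now apply (10). ∎

### A.4 Stability without a noise condition

**Proof of Theorem 4.** Constants denoted by $C,C_1,C_2$ depend only on $p,K,c$. Multiplying $\Gamma$, $E$, $a$ and all weights by the same number multiplies the minimizers by that number and leaves $\rho$ unchanged. We may therefore assume $a=\sqrt\mu$, so that $\varepsilon=\rho$.

In this proof we compare $\hat\Gamma$ with the clean minimizer $x^0$ from (6). Put

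$$
h=\hat\Gamma-x^0,\qquad r=E-Dh,\qquad h_u=h_{I_u},
$$

$$
H_u=\sqrt\mu\,\|h_{I_u\setminus S}\|_1,\qquad
P_u=\|h_{I_u\cap S}\|_2,\qquad
R_u=\|r_{\Omega_u}\|_2 .
$$

Atoms in $I_u$ and $I_v$ are orthogonal when $\operatorname{dist}(u,v)>2$.

*Step 1: a lower bound at each vertex.* The vector $\hat z=D^\top(Y-D\hat\Gamma)$ lies in $\partial f(\hat\Gamma)$, and $\hat z-z^0=D^\top r$. By locality, $f$ is a sum of penalties $f_u$ of the same form on the sets $I_u$. Thus $\langle\hat z,h_u\rangle\ge f_u(\hat\Gamma)-f_u(x^0)$. Apply (2) to $f_u$ at $x^0$, with $T=I_u\setminus S$, and use (6). This gives

$$
\langle r,Dh_u\rangle\ge(1-c)H_u .
\tag{13}
$$

*Step 2: the signal synthesized at a vertex.* For $u\ne v$, we claim that

$$
|\langle Dh_u,Dh_v\rangle|\le(H_u+P_u)(H_v+P_v).
$$

Split both vectors into their parts on and off $S$.

- The two parts off $S$ contribute at most $H_uH_v$.
- Each column of $G_{S,S^c}$ has $\ell_2$ norm at most $\mu\sqrt k\le\sqrt\mu$. So the mixed terms contribute at most $H_uP_v+P_uH_v$.
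- We have $\|G_{SS}-I\|_{2\to2}\le k\mu\le1$. So the two parts on $S$ contribute at most $P_uP_v$.

This proves the claim. Now use the identity

$$
\|Dh_u\|_2^2=\langle Dh_u,E-r\rangle-\sum_{v\ne u}\langle Dh_u,Dh_v\rangle .
$$

For nonnegative numbers, $s^2\le s\alpha+\beta^2$ implies $s\le\alpha+\beta$. Hence

$$
\|Dh_u\|_2\le\sum_{v\in B(u,2)}(\rho+R_v+H_v+P_v).
\tag{14}
$$

*Step 3: the error on $S$.* We have $G_{SS}h_S=\xi$, where $\xi=D_S^\top(E-r)-G_{S,S^c}h_{S^c}$. The bounds in Step 2 give $\|D_S\|_{2\to2}\le\sqrt2$ and

$$
\|\xi_{S\cap I_v}\|_2\le\sqrt2\sum_{v'\in B(v,2)}(\rho+R_{v'}+H_{v'}).
$$

The inverse of $G_{SS}$ decays exponentially, as for band matrices (Demko et al., 1984). Explicitly,

$$
G_{SS}^{-1}=\frac1{1+\mu}\sum_{l\ge0}\Big(\frac{A_{SS}}{1+\mu}\Big)^l .
$$

The $l$-th power has norm at most $\kappa^l\le2^{-l}$. Its submatrix on $(S\cap I_u)\times(S\cap I_v)$ vanishes if $\operatorname{dist}(u,v)>2l$. The corresponding submatrix of $G_{SS}^{-1}$ therefore has norm at most $2\cdot2^{-\operatorname{dist}(u,v)/2}$. It follows that

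$$
P_u\le C\sum_v2^{-\operatorname{dist}(u,v)/2}(\rho+R_v+H_v).
\tag{15}
$$

*Step 4: the weight.* Fix $o\in V$, and let $\delta\in(0,1/4]$ be chosen below. Define

$$
w_u=1+\rho^2+\sum_{v\in B(u,3)}(H_v+P_v+R_v^2),\qquad
\tau_u=\frac{\delta}{\sqrt{w_u}} .
$$

Let $\eta$ and $Z$ be as in A.3, and put $\mathcal W=\sum_u\eta_uw_u$. For adjacent $u,v$,

$$
|\log\eta_u-\log\eta_v|\le\max\{\tau_u,\tau_v\}\le\tfrac14 .
\tag{16}
$$

Thus $\eta_u\le e^{\operatorname{dist}(u,v)/4}\eta_v$ for all $u,v$. Since $e^{1/4}<\sqrt2$ and balls grow polynomially, (15) yields

$$
\sum_u\eta_uP_u\le C\sum_v\eta_v(\rho+R_v+H_v).
$$

Using also $\rho+R_v\le1+\rho^2+R_v^2$, we obtain

$$
\mathcal W\le C(1+\rho^2)Z+C\sum_u\eta_u(H_u+R_u^2).
\tag{17}
$$

*Step 5: the weighted energy estimate.* Since $\sum_uDh_u=E-r$,

$$
\sum_u\eta_u\langle r,Dh_u\rangle
=\sum_v\eta_v\langle r_{\Omega_v},(E-r)_{\Omega_v}\rangle
+\sum_u\sum_{v\in B(u,1)}(\eta_u-\eta_v)\langle r_{\Omega_v},Dh_u\rangle .
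$$

The first sum on the right is at most $\frac12\sum_v\eta_v(\rho^2-R_v^2)$.

For a term of the second sum, put $w_*=\min\{w_u,w_v\}$. The ball $B(u,2)$ lies in both $B(u,3)$ and $B(v,3)$. The definition of $w$, (14) and (16) therefore give

$$
R_v\le\sqrt{w_*},\qquad
\|Dh_u\|_2\le Cw_*,\qquad
|\eta_u-\eta_v|\le\frac{2\delta\,\eta_u}{\sqrt{w_*}} .
$$

So the second sum is at most $C\delta\mathcal W$. Together with (13), this proves

$$
\sum_u\eta_u\Big((1-c)H_u+\tfrac12R_u^2\Big)\le\tfrac12\rho^2Z+C\delta\mathcal W .
$$

Substituting in (17) gives $\mathcal W\le C_1(1+\rho^2)Z+C_1\delta\mathcal W$, where $C_1$ does not depend on $\delta$. Choose $\delta=\min\{1/4,1/(2C_1)\}$. All sums are finite, so

$$
\mathcal W\le2C_1(1+\rho^2)Z .
\tag{18}
$$

*Step 6: the mass of the weight.* We have $\sum_u\eta_u\tau_u^{-2}=\delta^{-2}\mathcal W$. Lemma 8 and (18) give, for some $C_2\ge1$ and all $J\ge1$,

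$$
Z\le17K2^{pJ}+\frac{C_2(1+\rho^2)}{Q_J}\,Z .
$$

Let $J$ be the least positive integer with $Q_J\ge2C_2(1+\rho^2)$. Then $Z\le34K2^{pJ}$. Since $\eta_o=1$,

$$
w_o\le\mathcal W\le C(1+\rho^2)2^{pJ}.
$$

By minimality, $2^J\le C(1+\rho^2)^{1/(3-p)}$ if $p<3$, and $J\le C(1+\rho^{2/3})$ if $p=3$. Therefore

$$
w_o\le
\begin{cases}
C(1+\rho)^{6/(3-p)},&p<3,\\
C\exp(C\rho^{2/3}),&p=3.
\end{cases}
\tag{19}
$$

Finally, let $i\in I_o$. Then

$$
|(Ah)_i|\le\mu\|h_{\Lambda_i}\|_1\le\sum_{v\in B(o,2)}\big(\sqrt\mu\,H_v+\mu\sqrt k\,P_v\big)\le a\,w_o .
$$

Apply (4) to the fixed point $\hat\Gamma-\Gamma=h+(x^0-\Gamma)$, and use (6):

$$
|\hat\Gamma_i-\Gamma_i|\le b+\|E\|_L+ca+aw_o .
$$

Since $o$ was arbitrary, (19) proves the theorem. ∎

### A.5 Matching lower bounds

**Proof of Theorem 5.** Fix an integer $J\ge1$, and put

$$
\Sigma=\sum_{n=0}^J2^{(1-p/3)n}.
$$

We construct an instance with windows of side two such that

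$$
\|E\|_W\le36\cdot2^{p/2}\,\Sigma^{3/2}\frac{\gamma}{\sqrt\mu},\qquad
\|\hat\Gamma\|_\infty\ge8^J\gamma .
\tag{20}
$$

*Step 1: a tree in the lattice.* Divide $\{0,\dots,2^J-1\}^p$ into dyadic cubes. Cubes of level $n$ have side $2^n$, for $0\le n\le J$. To each cube of level $n$, assign a path of $2^n$ new vertices, also said to have level $n$. Each vertex on a path is the parent of the next.

Place the whole path of level $J$ at the origin. Its first vertex is the root $o$. A cube of level $n<J$ has lowest corner $s+2^n\sigma$, where $s$ is the lowest corner of its parent cube and $\sigma\in\{0,1\}^p$. Place its path at the sites $s+t\sigma$, $1\le t\le2^n$. Make its first vertex a child of the last vertex of the parent cube's path.

This defines a rooted tree, whose parent map we denote by $\pi$. Several vertices may share a site. A vertex and its parent lie in a common window of side two. The leaves are the vertices of level $0$, and each site carries at most one leaf.

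*Step 2: vectors indexed by the tree.* Put $r_v=\Sigma\,2^{pn/3}$ for vertices of level $n\ge1$, and $r_v=\Sigma^{3/2}$ for leaves. Then $r_v\ge1$. Along any path from the root to a leaf,

$$
\sum_v\frac1{r_v}\le\sum_{n=0}^J\frac{2^n}{\Sigma\,2^{pn/3}}=1 .
\tag{21}
$$

Put $m_o=0$, and $m_v=\min\{r_v,r_{\pi(v)}\}$ for $v\ne o$. Take an orthonormal basis $(\mathbf e_v)$ indexed by the vertices, and define

$$
r=\sum_vr_v\mathbf e_v,\qquad
\varphi_o=\frac{\mathbf e_o}{r_o},\qquad
\varphi_v=\frac{1+m_v}{r_v}\mathbf e_v-\frac{m_v}{r_{\pi(v)}}\mathbf e_{\pi(v)}\quad(v\ne o).
$$

The $\varphi_v$ form a triangular system, so they are linearly independent. They satisfy $\langle\varphi_v,r\rangle=1$ and $\|\varphi_v\|_2^2\le5$.

Let $\deg u$ be the number of children of $u$. Define positive numbers $F_v$ by

$$
F_o=2^{pJ}\Sigma^3,\qquad
F_v=\Big(1+\frac1{m_v}\Big)\frac{F_u+r_u^2}{\deg u}\quad(u=\pi(v)).
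$$

Put $x_v=F_v/(1+m_v)$ and $\tilde E=r+\sum_vx_v\varphi_v$. Note that $x_o=F_o\ge8^J$. If $u$ is not a leaf, then

$$
r_u\tilde E_u=r_u^2+F_u-\sum_{v:\ \pi(v)=u}x_vm_v=0 .
$$

By (21), the product of the factors $1+1/m_v$ along a path from the root to a leaf is at most $e^2$. The product of the degrees from a vertex of level $n$ down to the parent of a leaf is $2^{pn}$. Thus, at a leaf $v$,

$$
F_v\le e^2\Big(2^{-pJ}F_o+\sum_{n=1}^J2^n\,2^{-pn}\,\Sigma^22^{2pn/3}\Big)\le2e^2\Sigma^3 .
$$

So $\tilde E$ is supported on the leaves, where $0<\tilde E_v=r_v+F_v/r_v\le16\Sigma^{3/2}$.

*Step 3: incoherent unit atoms.* Put $\zeta=\sqrt{\mu/5}$ and $q=\lceil1/\mu\rceil+1\le3/\mu$. For each vertex $v$, add $q-1$ new coordinates. In them, choose unit vectors $s_{v,1},\dots,s_{v,q}$ forming a regular simplex. Their sum is zero, and their pairwise inner products are $-1/(q-1)$. Place these coordinates and $\mathbf e_v$ at the site of $v$. Define

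$$
d_{v,l}=\zeta\varphi_v+\sqrt{1-\zeta^2\|\varphi_v\|_2^2}\;s_{v,l}.
$$

These are unit vectors. For different $v$, their inner products have modulus at most $5\zeta^2=\mu$. For the same $v$ and different $l$, the inner product is a difference of two numbers in $[0,\mu]$. So the coherence is at most $\mu$.

The atoms are linearly independent. In a vanishing combination, the new coordinates force the coefficients to be constant in $l$ for each $v$. Independence of the $\varphi_v$ then forces them to vanish.

Set

$$
E=\frac\gamma\zeta\tilde E,\qquad
\hat\Gamma_{v,l}=\frac{\gamma x_v}{q\zeta^2}>0 .
$$

The residual $E-D\hat\Gamma$ equals $(\gamma/\zeta)r$, and its inner product with every atom is $\gamma$. Hence $\hat\Gamma$ is the unique BP minimizer for $Y=E$, with or without positive coding. Since $q\zeta^2\le1$, we have $\hat\Gamma_{o,l}\ge8^J\gamma$. At each site, the norm of $E$ is at most $16\sqrt5\,\Sigma^{3/2}\gamma/\sqrt\mu$. This gives (20).

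*Step 4: translation invariance.* Work on the torus of side $2^{J+1}$, with one channel for each coordinate used above. Identify a coordinate $\iota$, placed at site $s(\iota)$, with channel $\iota$ at that site. Take all translates of the atoms.

Translation by $y$ moves the construction to the coordinates $(s(\iota)+y,\iota)$. These coordinate sets are disjoint for different $y$. The resulting convolutional dictionary is thus an orthogonal direct sum of copies of the previous one. Extend $E$ and $\hat\Gamma$ by zero. The coherence bound, uniqueness and (20) are preserved.

*Step 5: the choice of $J$.* We have

$$
\Sigma\le5\cdot2^{(1-p/3)J}\quad(p\le2),\qquad
\Sigma=J+1\quad(p=3),\qquad
\Sigma\le5\quad(p\ge4).
$$

By (20), $\|E\|_W\le\varepsilon$ whenever $36\cdot2^{p/2}\Sigma^{3/2}\le\rho$. Take $\rho_0$ large enough in terms of $p$. For $p\ge4$, every $J$ is then admissible. For $p\le3$, take the largest admissible $J$. It satisfies $8^J\ge c_0\rho^{6/(3-p)}$ if $p\le2$, and $J\ge c_0\rho^{2/3}$ if $p=3$. ∎

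### A.6 The smallest stable weight

**Proof of Corollary 6.** Write $a=\alpha\,\omega_p(\mu)\varepsilon$, with $a=\gamma$ in part 2. Since $\omega_p(\mu)\le\sqrt\mu$, we have $\rho\ge1/\alpha$. So Theorem 5 applies when $\alpha$ is small.

*Case $p\le2$.* Here

$$
a\rho^{6/(3-p)}=\alpha^{-(3+p)/(3-p)}\varepsilon .
$$

Part 1 follows from Theorem 4 for large $\alpha$. Part 2 follows from Theorem 5 for small $\alpha$.

*Case $p=3$.* Put $s=\rho^{2/3}=\alpha^{-2/3}\log(e/\mu)$, and recall that $a=\sqrt\mu\,\varepsilon/\rho$. Let $C$ be the constant of Theorem 4. If $\alpha\ge(2C)^{3/2}$, then

$$
Cae^{Cs}\le C\sqrt e\,\varepsilon/\rho .
$$

This is at most $\varepsilon$ when $\rho\ge C\sqrt e$. For smaller $\rho$, the term $Cae^{Cs}$ is at most a constant times $b$. This proves part 1.

For part 2, use $\sqrt\mu\ge\exp(-\alpha^{2/3}s/2)$. Theorem 5 gives an error of at least

$$
c_0\,\varepsilon\,s^{-3/2}\exp\big((c_0-\alpha^{2/3}/2)s\big).
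$$

Since $s\ge\alpha^{-2/3}$, its ratio to $\varepsilon$ tends to infinity as $\alpha\to0$, uniformly in $\mu$.

*Case $p\ge4$.* Part 1 follows from Theorem 3 and (1). Part 2 follows from the last statement of Theorem 5. ∎
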